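# GAUSSIAN COUPLING OF THE WHOLE PARTITIONING ESTIMATE UNDER ERGODIC CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partitioning estimate of a Lipschitz regression function on $\mathbb R^d$ from a stationary ergodic sample. The errors are nondegenerate square integrable martingale differences, and the covariate has a conditional density given a sufficiently remote past. The mesh satisfies $a_n\to0$, $na_n^d\to\infty$ and $na_n^{d+2}=O(1)$. We couple the estimate with a step function having independent Gaussian values. Outside a set of vanishing design measure, the two differ by at most $\gamma_n/(na_n^d)$, where $\gamma_n\to\infty$ arbitrarily slowly. If each observation has a joint density given all the preceding ones, the two functions can be made equal outside such a set. No mixing condition and no rate in the ergodic theorem are needed. The order of the error and the upper bound on the mesh are optimal. For autoregressions with conditional densities we obtain the first coupling, together with asymptotic normality in total variation at almost every point.

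2020 *Mathematics subject classification*: primary 62G08; secondary 60F05, 60G10, 60G42, 62M10.

*Keywords and phrases*: Autoregression, coupling, ergodic processes, martingale difference, partitioning estimate, relative entropy, square function, total variation.

## 1. Introduction

Consider a stationary ergodic sequence $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X_0$, and put $\Psi(x)=\mathrm E(Y_0\mid X_0=x)$ and $\varepsilon_i=Y_i-\Psi(X_i)$. Divide $\mathbb R^d$ into a grid of cubes of side $a_n$, called cells. On the cell $c$, the partitioning estimate is

$$\Psi_n(x)=\frac{\sum_{i=1}^nY_iI\{X_i\in c\}}{\sum_{i=1}^nI\{X_i\in c\}},\qquad x\in c,\tag{1.1}$$

with $0/0=0$.

Ergodicity alone does not make partitioning estimates consistent (Györfi, Morvai and Yakowitz [8]). Laïb [11] obtained uniform consistency when the errors are martingale differences and the covariates have regular conditional densities. He also pointed out the apparent price of this generality: the ergodic theorem has no rate, so the method gives none. Later work under ergodic conditions established convergence in law at a fixed point for related kernel estimates; see Laïb and Louani [12] and Rosa and Nogueira [17].

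Approximations of the whole estimated curve have been obtained under stronger assumptions. Neumann and Kreiss [14] couple an autoregression estimate with an estimate computed from independent data. Cattaneo, Masini and Underwood [2] couple partitioning estimates with Gaussian processes. Both papers use quantitative mixing conditions and more than two moments.

There are reasons to expect nothing precise without such conditions. For bounded ergodic martingale differences, the central limit theorem can be arbitrarily slow and the uniform local limit theorem can fail (El Machkouri and Volný [4]). A martingale with conditional variances bounded above and below can also be far more concentrated than a Gaussian variable (Gurel-Gurevich, Peres and Zeitouni [6]).

We show that the law of the whole estimate can nevertheless be described with the best possible resolution. For a cell $c$ of positive measure, set

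$$p_c=\mu(c),\qquad \psi_c=\mathrm E(Y_0\mid X_0\in c),\qquad v_c=\mathrm E\big(\varepsilon_0^2I\{X_0\in c\}\big),$$

and define

$$G_n(x)=\psi_c+\frac{\sqrt{v_c}}{p_c\sqrt n}\,\zeta_c,\qquad x\in c,\tag{1.2}$$

where the $\zeta_c$ are *independent* standard normal variables. The law of $G_n$ depends only on the law of a single observation. Under assumptions (A1)–(A5) below, for every $\gamma_n\to\infty$ there are couplings for which

$$\mathrm E\,\mu\Big\{x:|\Psi_n(x)-G_n(x)|>\frac{\gamma_n}{na_n^d}\Big\}\longrightarrow0 .\tag{1.3}$$

The estimate fluctuates on the scale $(na_n^d)^{-1/2}$, whereas $(na_n^d)^{-1}$ is the effect of one observation. If $Z_0$ has a density given the past, there are couplings for which

$$\mathrm E\,\mu\{x:\Psi_n(x)\ne G_n(x)\}\longrightarrow0 .\tag{1.4}$$

In that case the estimate coincides, on most of the space, with one computed from an independent sample. Unlike the couplings in [2, 14], ours allow an exceptional set. In return they need no mixing, only two moments, and no growth rate for $na_n^d$.

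The proof rests on the following observation. Ergodic averages may converge slowly, but their *changes from one dyadic scale to the next* are square summable (Jones, Ostrovskii and Rosenblatt [10]). We prove an inequality which converts this into a bound on the relative entropy with respect to a Gaussian vector. The bound is additive over the coordinates, so it applies to all cells at once.

Several ingredients have earlier sources. Turning a stochastic integral into a drift in order to bound an entropy is a device of Eldan, Mikulincer and Zhai [3], whose bound involves the distance of the instantaneous covariance from a deterministic one. The principle that square summable perturbations preserve absolute continuity is familiar from elliptic equations [5]. Skorokhod embedding cell by cell appears in [14]. We also use Marton's inequality [13] and the soft local times of Popov and Teixeira [15].

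Section 2 contains the assumptions and Section 3 the preliminary results. The main theorems are proved in Section 4, and their optimality in Section 5. Section 6 treats autoregression. The entropy inequality is proved in Appendix I.

## 2. Notation, definitions and assumptions

Let $\mathscr F_i=\sigma(Z_l,\ l\le i)$ and $b=a_n^d$. The cell containing $x$ is $c_n(x)$, and cells of $\mu$-measure zero are ignored. We write $\mathscr L$ for a law, $d_{TV}$ for the total variation distance (a supremum over events), and $\mathrm{Ent}(\cdot\mid\cdot)$ for relative entropy. If $H_0$ is a function of a stationary sequence, $H_i$ denotes its $i$th shift. The value of the constant $C$ may vary.

DEFINITION. For random vectors $W=(W_c)$ and $W'=(W'_c)$ indexed by the cells, let

$$d_n(W,W')=\inf\sum_cp_c\,\mathrm P(W_c\ne W'_c),$$

where the infimum is over all couplings. By the gluing of couplings, $d_n$ satisfies the triangle inequality.

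We use the following assumptions.

(A1) The sequence $(Z_i)$ is strictly stationary and ergodic.

(A2) For some integer $r\ge1$, the conditional law of $X_0$ given $\mathscr F_{-r}$ has a Lebesgue density $f_0(\cdot)$.

(A3) $\mathrm EY_0^2<\infty$, $\mathrm E(Y_0\mid X_0,\mathscr F_{-1})=\Psi(X_0)$, and $\sigma^2(x)=\mathrm{Var}(Y_0\mid X_0=x)$ is positive for $\mu$-almost every $x$.

(A4) $\Psi$ is Lipschitz.

(A5) $a_n\to0$, $na_n^d\to\infty$ and $\sup_nna_n^{d+2}<\infty$.

For the results in total variation, we strengthen (A2) to

(A6) For some integer $r\ge1$, the conditional law of $Z_0$ given $\mathscr F_{-r}$ has a Lebesgue density $g_0(\cdot,\cdot)$ on $\mathbb R^{d+1}$.

Assumption (A2) comes from Györfi *et al.* [7]. The densities are taken jointly measurable and need not be bounded or continuous. We put $f=\mathrm Ef_0$, $g=\mathrm Eg_0$ and $w=\sigma^2f$. Assumption (A5) includes the usual mesh $a_n\asymp n^{-1/(d+2)}$.

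## 3. Some preliminary results

We quote two known inequalities. The first combines the maximal ergodic theorem with the weak type inequality for the ergodic square function, both applied to the inverse shift.

LEMMA 1 (Jones, Ostrovskii and Rosenblatt [10]). *Let $(\xi_i)$ be stationary and integrable, and let $m_0>\dots>m_J\ge1$ be integers. Denote by $\bar\xi_j$ the mean of $\xi_{n-m_j+1},\dots,\xi_n$, and put*

$$\mathscr S(\xi)=\max_{0\le j\le J}|\bar\xi_j|+\Big(\sum_{j=1}^J|\bar\xi_j-\bar\xi_{j-1}|^2\Big)^{1/2}.$$

*Then $\mathrm P(\mathscr S(\xi)>t)\le C\,\mathrm E|\xi_0|/t$ for all $t>0$, with an absolute constant $C$.*

LEMMA 2 (Marton [13]; see [1, Chapter 8]). *If $W$ and $W'$ are finite random vectors and $W'$ has independent coordinates, they can be coupled so that*

$$\sum_c\mathrm P(W_c\ne W'_c)^2\le\tfrac12\mathrm{Ent}(\mathscr L(W)\mid\mathscr L(W')).$$

In the next proposition, $\theta_j$ should be read as a forecast of the final quadratic variation, $\Delta_j$ as a revision of that forecast, and $\beta_j$ as an added drift.

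PROPOSITION 1. *Let $M^c$, $c\in\mathscr C$, be finitely many pairwise orthogonal continuous local martingales in a filtration $(\mathscr H_s)$. Suppose that they start at zero and that their brackets $A^c$ tend to infinity. Let $\rho_1\le\dots\le\rho_J$ be finite stopping times.*

*For each $c$, whose index we suppress, let $t_0,\dots,t_J$ be positive numbers with $t_j\le t_{j-1}/2$. Let $\Delta_j$ and $\beta_j$ be $\mathscr H_{\rho_j}$-measurable, and put $\theta_j=t_0+\Delta_1+\dots+\Delta_j$. Assume that $|\Delta_j|\le t_j/100$ and that*

$$t_j/2\le\theta_j-A_{\rho_j}\le2t_j\quad\text{on }\{(\Delta_j,\beta_j)\ne(0,0)\}.\tag{3.1}$$

*Let $O_c$ be the value of $M^c$ when its bracket reaches $\theta_J^c$, plus $\sum_j\beta_j^c$. Then*

$$\mathrm{Ent}\Big(\mathscr L(O)\ \Big|\ \bigotimes_c\mathcal N(0,t_0^c)\Big)\le400\sum_c\sum_{j=1}^J\mathrm E\Big[\Big(\frac{\Delta_j^c}{t_j^c}\Big)^2+\frac{(\beta_j^c)^2}{t_j^c}\Big].\tag{3.2}$$

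The proof is given in Appendix I. For the rest of this section we assume (A1)–(A5).

*Blocks.* Fix an integer $R\ge1$, and put $m=\lceil R/b\rceil$ and $k=n-m$. For large $n$, define $J\ge1$ by $2^Jm\le n<2^{J+1}m$. Set

$$m_0=n,\qquad m_j=2^{J-j}m\quad(1\le j\le J),\qquad k_j=n-m_j .$$

The $j$th block is $\{k_{j-1}+1,\dots,k_j\}$. Its length $\ell_j$ lies between $m_j$ and $3m_j$, and $4^{-j}n\le m_j\le2^{-j}n$. Note that $k_J=k$.

For a cell $c$, whose index we again suppress, put

$$N(l)=\sum_{i=1}^lI\{X_i\in c\},\qquad S(l)=\sum_{i=1}^l(Y_i-\psi)I\{X_i\in c\},$$

$$D(l)=\sum_{i=1}^l(\Psi(X_i)-\psi)I\{X_i\in c\},\qquad q_j=\max\Big\{\frac12,\ \frac{N(k_j)+m_jp}{np}\Big\}.$$

Thus $q_0=1$. We shall compare the three vectors whose coordinates in the cell $c$ are

$$W=np(\Psi_n-\psi),\qquad W^R=\frac{S(k)}{q_J}+\sqrt{mv}\,\zeta',\qquad W^G=np(G_n-\psi)=\sqrt{nv}\,\zeta .$$

Here the $\zeta'_c$ are independent standard normal variables, independent of the data.

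*Embedding.* Let $\pi_i$ be the conditional law of $\varepsilon_i$ given $X_i$ and $\mathscr F_{i-1}$. It is centred by (A3). Take independent Brownian motions $B$ and $B^c$. Let $\mathscr H_0$ contain $(Z_i)_{i\le0}$ and a supply of independent uniform variables, all independent of these motions.

Start from $T_0=0$. At time $T_{i-1}$, draw $X_i$ from its conditional law given $\mathscr F_{i-1}$. Then embed $\pi_i$ in the subsequent increments of $B$ by Skorokhod's method [9, Appendix I]. This gives stopping times $T_i=T_{i-1}+\tau_i$ and a copy of the data with

$$\varepsilon_i=B(T_i)-B(T_{i-1}),\qquad \mathrm E(\tau_i\mid X_i,\mathscr F_{i-1})=\mathrm E(\varepsilon_i^2\mid X_i,\mathscr F_{i-1}).$$

Given the data, the $\tau_i$ are independent, and the law of $\tau_i$ is a fixed measurable function of $(\pi_i,\varepsilon_i)$. In computing probabilities, we may therefore take $\tau_i$ to be a fixed function of $\pi_i$, $\varepsilon_i$ and the $i$th term of an independent i.i.d. sequence. The data together with this sequence are stationary and ergodic. Adjoining the sequence to the filtration does not change the conditional densities.

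Put $t_j=m_jv$ and $U_0=V_0=1$. For $1\le j\le J$, set

$$U_j=\frac1{\ell_jv}\sum_{i=k_{j-1}+1}^{k_j}\tau_iI\{X_i\in c\},\qquad V_j=\frac{U_j}{q_{j-1}^2},$$

$$\Delta_j=t_{j-1}(V_j-V_{j-1})+I\{j=J\}\,t_J(1-V_J),$$

$$\beta_j=\frac{D(k_j)-D(k_{j-1})}{q_{j-1}}+S(k_j)\Big(\frac1{q_j}-\frac1{q_{j-1}}\Big).$$

For $0<\eta\le1/100$, define the decreasing events

$$\Gamma_j=\Big\{\sum_{i\le j}\Big(\frac{\Delta_i^2}{t_i^2}+\frac{\beta_i^2}{t_i}\Big)\le\eta^2,\ \text{ and }\ \tfrac12\le V_i\le2\text{ for all }i\le j\Big\}.$$

PROPOSITION 2. *For $\mu$-almost every $x$, the following holds in the cell $c=c_n(x)$. For fixed $R$, $q_J\to1$ in probability and $S(k)=O_P(\sqrt{nb})$. Moreover, for every $\eta$,*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\mathrm P(\Gamma_J)=1.\tag{3.3}$$

PROOF. For an integer $L$, the random measure $\mathrm E[(\tau_0\wedge L)I\{X_0\in\cdot\}\mid\mathscr F_{-r}]$ has a density $w_0^L\le Lf_0$. As $L\to\infty$, $\mathrm Ew_0^L$ increases to $w$ almost everywhere.

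Apply the Lebesgue differentiation theorem to the $L^1(\mathrm P)$-valued maps $u\mapsto f_0(u)$ and $u\mapsto w_0^L(u)$, $L\ge1$. Then $\mu$-almost every $x$ is a Lebesgue point of all these maps and satisfies

$$p/b\to f(x)\in(0,\infty),\qquad v/b\to w(x)\in(0,\infty),\qquad \mathrm Ew_0^L(x)\uparrow w(x).$$

Fix such an $x$. Constants may now depend on $x$ and $r$.

*Step 1: counts and drifts.* Let $|\phi_n|\le1$ vanish outside $c$, and let $\ell b\to\infty$. The variables $\phi_n(X_i)-\int\phi_nf_i$ have second moment at most $p$ and are uncorrelated at lags $r$ or more. Hence

$$\begin{aligned}\mathrm E\Big|\sum_{i=1}^\ell\big(\phi_n(X_i)-\mathrm E\phi_n(X_0)\big)\Big|\le{}&\sqrt{2r\ell p}+2\ell\int_c\mathrm E|f_0(u)-f_0(x)|\,du\\&+b\,\mathrm E\Big|\sum_{i=1}^\ell(f_i(x)-f(x))\Big|=o(\ell b),\end{aligned}\tag{3.4}$$

by the mean ergodic theorem.

We have $|q_j-q_{j-1}|\le|N(k_j)-N(k_{j-1})-\ell_jp|/(np)$. Also, $(\Psi-\psi)I_c$ has $\mu$-mean zero and is bounded by $Ca_n$. We claim that

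$$\sum_{j=1}^J\sqrt{\frac n{m_j}}\ \mathrm E|q_j-q_{j-1}|\to0,\qquad\sum_{j=1}^J\frac{\mathrm E|D(k_j)-D(k_{j-1})|}{\sqrt{t_j}}\to0.\tag{3.5}$$

Indeed, the $j$th terms are at most $6\cdot2^{-j/2}$ and $C2^{-j/2}(na_n^{d+2})^{1/2}$ respectively. For fixed $j$ they tend to zero by (3.4) and (A5). Dominated convergence proves (3.5).

In particular $\sum_j|q_j-q_{j-1}|\to0$ in probability. Doob's inequality for the martingale $S-D$, together with $|D(l)|\le Ca_nN(n)$, gives $\max_{l\le n}|S(l)|=O_P(\sqrt{nb})$. Since $q_j\ge1/2$, it follows from (3.5) that

$$\sum_j|\beta_j|/\sqrt{t_j}\to0\quad\text{in probability}.\tag{3.6}$$

*Step 2: the square function.* Let $\xi_i=(\tau_iI\{X_i\in c\}-v)/b$. We show that, for every $t>0$,

$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathrm P(\mathscr S(\xi)>3t)=0.\tag{3.7}$$

Given $\delta>0$, choose $L$ with $w(x)-\mathrm Ew_0^L(x)<\delta$. By ergodicity, bounded coboundaries are dense among centred integrable variables. So there is a bounded $H_0$ such that

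$$\mathrm E\big|w_0^L(x)-\mathrm Ew_0^L(x)-(H_0-H_1)\big|<\delta .$$

Write $\xi=\xi'+\xi''+\xi'''$, where

$$\xi_i'=H_i-H_{i+1},\qquad\xi_i''=\frac1b\Big((\tau_i\wedge L)I\{X_i\in c\}-\int_cw_i^L\Big).$$

The remainder $\xi'''_0$ is the sum of the four terms

$$\frac{(\tau_0-L)^+I\{X_0\in c\}}b,\qquad\frac1b\int_cw_0^L-w_0^L(x),\qquad w_0^L(x)-\mathrm Ew_0^L(x)-\xi'_0,\qquad\mathrm Ew_0^L(x)-\frac vb .$$

Thus $\limsup_n\mathrm E|\xi_0'''|\le3\delta$, and Lemma 1 gives $\limsup_n\mathrm P(\mathscr S(\xi''')>t)\le C\delta/t$ for every $R$.

For the other two parts, use the elementary bound $\mathscr S(\xi)^2\le9\sum_j\bar\xi_j^2$. Telescoping gives $\mathscr S(\xi')\le C\|H_0\|_\infty/m\to0$. The $\xi_i''$ are centred and uncorrelated at lags $r$ or more, so

$$\mathrm E\,\mathscr S(\xi'')^2\le9\sum_j\frac{2rL^2p}{b^2m_j}\le\frac{CL^2}R .$$

Since $\mathscr S$ is subadditive, letting $n\to\infty$, then $R\to\infty$, then $\delta\to0$ proves (3.7).

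*Step 3: the revisions.* For $j\ge1$,

$$U_j-1=\frac bv\Big(\bar\xi_{j-1}+\frac{m_j}{\ell_j}(\bar\xi_{j-1}-\bar\xi_j)\Big).$$

Consequently,

$$\max_j|U_j-1|+\Big(\sum_j|U_j-U_{j-1}|^2\Big)^{1/2}\le C\mathscr S(\xi).$$

With $q_{-1}=1$, we also have

$$|V_j-V_{j-1}|\le4|U_j-U_{j-1}|+16U_{j-1}|q_{j-1}-q_{j-2}|,$$

$$|\Delta_j|/t_j\le4|V_j-V_{j-1}|+I\{j=J\}|V_J-1|.$$

By (3.5) and (3.7), both $\max_j|V_j-1|$ and $\sum_j\Delta_j^2/t_j^2$ tend to zero in probability as $n\to\infty$ and then $R\to\infty$. Together with (3.6), this proves (3.3). □

PROPOSITION 3. *We have $\lim_{R\to\infty}\limsup_nd_n(W^R,W^G)=0$. Moreover, for $\mu$-almost every $x$,*

$$\lim_{R\to\infty}\limsup_{n\to\infty}d_{TV}\big(W^R_{c_n(x)},W^G_{c_n(x)}\big)=0.$$

PROOF. Put $\rho_j=T_{k_j}$ and

$$M_s^c=\sum_{j=1}^J\sum_{i=k_{j-1}+1}^{k_j}\frac{I\{X_i\in c\}}{q_{j-1}}\big(B(s\wedge T_i)-B(s\wedge T_{i-1})\big)+B^c(s\vee T_k)-B^c(T_k).$$

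These are continuous local martingales. They are orthogonal because each $X_i$ lies in only one cell.

Over the $j$th block, the bracket grows by $(t_{j-1}-t_j)V_j$. By induction, $t_0+\Delta_1+\dots+\Delta_j$ equals $A_{\rho_j}+t_jV_j$ for $j<J$, and equals $A_{\rho_J}+t_J$ for $j=J$. Summation by parts gives

$$M_{\rho_J}+\sum_j\beta_j=S(k)/q_J .$$

Proposition 1 therefore applies to any finite family $\mathscr C$ of cells, with revisions $\Delta_jI_{\Gamma_j}$ and drifts $\beta_jI_{\Gamma_j}$. The resulting vector $O$ has relative entropy at most $400\eta^2|\mathscr C|$ with respect to $(W_c^G)_{c\in\mathscr C}$.

Realize $\sqrt{mv_c}\,\zeta_c'$ as $B^c(T_k+mv_c)-B^c(T_k)$. Then $O_c=W_c^R$ on the event $\Gamma_J=\Gamma_J(c)$. For $\mathscr C=\{c_n(x)\}$, Lemma 2 and (3.3) bound the iterated upper limit in the second assertion by $15\eta$. Since $\eta$ is arbitrary, that assertion follows.

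For the first assertion, take $\mathscr C=\{c:b/\Lambda\le p_c\le\Lambda b\}$ with $\Lambda>1$. Then $|\mathscr C|\le\Lambda/b$ and $\sum_{\mathscr C}p_c^2\le\Lambda b$. Lemma 2 and the Cauchy–Schwarz inequality yield

$$d_n(W^R,W^G)\le\sum_{c\notin\mathscr C}p_c+\int\big[1-\mathrm P(\Gamma_J(c_n(x)))\big]\,\mu(dx)+15\Lambda\eta .$$

The upper limit of the first term is at most $\mu\{f\le1/\Lambda\text{ or }f\ge\Lambda\}$. The second term vanishes as $n\to\infty$ and then $R\to\infty$, by (3.3), Fatou's lemma and dominated convergence. Finally let $\eta\to0$ and then $\Lambda\to\infty$. □

It remains to account for the last $m$ observations. Given an additional count $N'$ and an additional sum $S'$, put

$$W'=np\,\frac{S(k)+S'}{N(k)+N'} .$$

The actual observations correspond to $N'=N(n)-N(k)$ and $S'=S(n)-S(k)$, for which $W'=W$. We can write

$$W'-\frac{S(k)}{q_J}=\alpha_n(N')S'+\alpha_n'(N'),\tag{3.8}$$

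where $\alpha_n(l)=np/(N(k)+l)$ and $\alpha_n'(l)=S(k)(\alpha_n(l)-1/q_J)$ are $\mathscr F_k$-measurable. On $\{q_J>1/2\}$ we have $1/\alpha_n(l)=q_J+(l-mp)/(np)$. By Proposition 2, in the cell $c_n(x)$ the denominators are positive with probability tending to one, and for fixed $R$ and $l$,

$$\alpha_n(l)\to1,\qquad\alpha_n'(l)\to0\qquad\text{in probability}.\tag{3.9}$$

Under (A6), let $\nu(dy)=R\,g(x,y+\Psi(x))\,dy$. Let $N^*$ and $S^*$ be the number and the sum of the points of a Poisson process with intensity $\nu$. Lebesgue differentiation in $L^1(\mathrm P\otimes dy)$ and continuity of translations show that, for $\mu$-almost every $x$ and $c=c_n(x)$,

$$\mathrm E\int\Big|\frac1b\int_cg_0(u,y+\psi_c)\,du-g_0(x,y+\Psi(x))\Big|\,dy\to0.\tag{3.10}$$

PROPOSITION 4. *Assume also* (A6). *For $\mu$-almost every $x$ the following holds in $c_n(x)$. If, for every $R$,*

$$\mathrm E\,d_{TV}\big(\mathscr L(N',S'\mid\mathscr F_k),\mathscr L(N^*,S^*)\big)\to0,\tag{3.11}$$

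*then*

$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathrm E\,d_{TV}\big(\mathscr L(W'\mid\mathscr F_k),\mathscr L(W^R\mid\mathscr F_k)\big)=0 .$$

PROOF. By (3.11), we may replace $(N',S')$ in (3.8) by a copy of $(N^*,S^*)$ independent of $\mathscr F_k$. Given $N^*=l\ge1$, the variable $S^*$ has a density, and affine changes of variable act continuously on densities in $L^1$. Also $mv\to Rw(x)$. By (3.9), the upper limit in $n$ is therefore at most

$$e^{-Rf(x)}+d_{TV}\big(\mathscr L(S^*),\mathcal N(0,Rw(x))\big).$$

The variable $S^*$ is a sum of $R$ independent copies of a centred variable with variance $w(x)$ and a nonzero absolutely continuous component. Prokhorov's theorem [16] states that such sums, once normalized, converge to the normal law in total variation. Hence the bound tends to zero as $R\to\infty$. □

## 4. Main results and remarks

THEOREM 1. *Assume* (A1)–(A5). *For every sequence $\gamma_n\to\infty$, there are couplings of $\Psi_n$ and $G_n$ satisfying* (1.3).

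PROOF. Fix $R$. For $\mu$-almost every $x$, the last $m$ observations in the cell $c_n(x)$ satisfy

$$\mathrm EN'=mp=O(1),\qquad \mathrm E|S'|\le\sqrt{mv}+Ca_nmp=O(1).$$

By (3.8) and (3.9), $W-W^R$ is bounded in probability in this cell. On the cell $c$ we have $nb|\Psi_n-G_n|=(b/p_c)|W_c-W_c^G|$, and $b/p_{c_n(x)}\to1/f(x)$.

Let $\delta_n$ be the infimum over all couplings of the left side of (1.3). Glue the pair $(W,W^R)$ to a nearly optimal coupling of $W^R$ and $W^G$. Dominated convergence gives

$$\limsup_n\delta_n\le\limsup_nd_n(W^R,W^G).$$

The left side does not depend on $R$, so it is zero by Proposition 3. □

THEOREM 2. *Assume* (A1)–(A5), *and* (A6) *with $r=1$. Then there are couplings of $\Psi_n$ and $G_n$ satisfying* (1.4).

PROOF. We use the following fact [15, Proposition 4.1]. Take a unit rate Poisson process of points $(z,u)$ in $\mathbb R^{d+1}\times(0,\infty)$ and a probability density $h$. Let $\xi$ be the first $t$ for which the graph of $th$ meets a point. Then $\xi$ is standard exponential, and the first coordinate of that point is independent of $\xi$ and has density $h$. The other points, moved to $(z,u-\xi h(z))$, form a unit rate Poisson process independent of both.

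Fix $R$ and start with such a process independent of $\mathscr F_k$. Apply the fact successively to $g_{k+1},\dots,g_n$, each density being evaluated on the past already generated. This produces $Z_{k+1},\dots,Z_n$ with the correct conditional law, and i.i.d. exponential variables $\xi_i$ independent of the data. The original height of the point $Z_i$ is $F_i(Z_i)$, where

$$F_i=\sum_{l=k+1}^i\xi_lg_l .$$

Let $\Pi$ consist of the first coordinates of the original points below the graph of $mg$. It is a Poisson process with intensity $mg$, independent of $\mathscr F_k$. Since $e^{-t}=\mathrm P(\xi_i>t)$,

$$\begin{aligned}\mathrm P(Z_i\notin\Pi)&=\mathrm E\int\!\!\int_0^\infty g_i(z)e^{-t}I\{F_{i-1}(z)+tg_i(z)>mg(z)\}\,dt\,dz\\&=\mathrm E\int\big[(F_i-mg)^+-(F_{i-1}-mg)^+\big].\end{aligned}$$

Both $\Pi$ and $\{Z_{k+1},\dots,Z_n\}$ have expected size $m$. Their symmetric difference thus has expected size $2\,\mathrm E\int(F_n-mg)^+$. This is $o(m)$, by the mean ergodic theorem for $(\xi_ig_i(z))_i$ and dominated convergence in $z$.

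Let $W'$ be the vector computed from $Z_1,\dots,Z_k$ and $\Pi$. It differs from $W$ only on cells of expected total volume $o(mb)=o(1)$. As $\mu$ is absolutely continuous, $d_n(W,W')\to0$.

Given $\mathscr F_k$, each of $W'$ and $W^R$ has independent coordinates. Coupling them coordinate by coordinate gives

$$d_n(W',W^R)\le\sum_cp_c\,\mathrm E\,d_{TV}\big(\mathscr L(W_c'\mid\mathscr F_k),\mathscr L(W_c^R\mid\mathscr F_k)\big).$$

In the cell $c=c_n(x)$, the values $y-\psi_c$ supplied by $\Pi$ form a Poisson process with intensity $m\int_cg(u,y+\psi_c)\,du$. By (3.10), this converges in $L^1$ to the density of $\nu$, so (3.11) holds. Proposition 4, Fatou's lemma and dominated convergence give $\lim_R\limsup_nd_n(W',W^R)=0$.

Proposition 3 and the triangle inequality now yield $d_n(W,W^G)\to0$, which is (1.4). □

At a single point, any lag $r$ may be allowed.

THEOREM 3. *Assume* (A1)–(A6), *and suppose that $\mathrm P(X_l=X_0)=0$ for all $l\ge1$. Then, for $\mu$-almost every $x$,*

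$$d_{TV}\Big(\mathscr L\big(\sqrt{na_n^d}\,(\Psi_n(x)-\psi_{c_n(x)})\big),\ \mathcal N\big(0,\sigma^2(x)/f(x)\big)\Big)\to0 .$$

PROOF. We have $bv/p^2\to\sigma^2(x)/f(x)$. By Propositions 3 and 4, it is enough to verify (3.11) for the actual observations.

First, for almost every $x$ and every $l\ge1$,

$$\mathrm P(X_0\in c,\ X_l\in c)=o(b).\tag{4.1}$$

To see this, bound the probability, for large $n$, by $\int_c\mathrm P(|X_l-X_0|\le\delta\mid X_0=u)f(u)\,du$. Apply Lebesgue differentiation, and then let $\delta\downarrow0$ through the rationals.

Let $\phi$ be an $\mathscr F_k$-measurable random test function of a count and a sum, with values in $[0,1]$. For $k\le i\le n$, let $u_i(z)$ be the average of $\phi(z+\cdot)$ over the count and sum of an independent Poisson process with intensity $(n-i)\nu/m$. Put $\nabla_yu(z)=u(z+(1,y))-u(z)$. Uniformly in $z$,

$$u_{i-1}(z)=u_i(z)+m^{-1}\int\nabla_yu_i(z)\,\nu(dy)+O(m^{-2}).$$

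With $z_i=(N(i)-N(k),S(i)-S(k))$, telescoping gives

$$\mathrm E[\phi(z_n)-u_k(0)]=\sum_{i=k+1}^n\mathrm E\Big[I\{X_i\in c\}\nabla_{Y_i-\psi}u_i(z_{i-1})-\frac1m\int\nabla_yu_i(z_{i-1})\,\nu(dy)\Big]+O(m^{-1}).$$

Fix $L$ and group the indices into runs $\{i_0+r,\dots,i_0+r+L-1\}$ with $i_0\ge k$. At most $L+r$ terms are left over, and each is $O(b)$.

Within a run, replace $u_i$ by $u_{i_0}$ and $z_{i-1}$ by $z_{i_0}$. The first replacement costs $O(b/m)$ per term. The second matters only if $c$ is visited after time $i_0$ and before time $i$, so it costs $o(b)$ per term by (4.1).

The function $y\mapsto\nabla_yu_{i_0}(z_{i_0})$ is bounded by one and is $\mathscr F_{i-r}$-measurable for every $i$ in the run. Condition the $i$th term on $\mathscr F_{i-r}$, and use (3.10) and $mb\to R$. The contribution of the run is then at most, in absolute value,

$$b\,\mathrm E\int\Big|\sum_{i=1}^L\big(g_i(x,y)-g(x,y)\big)\Big|\,dy+o(b).$$

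There are at most $m/L$ runs, and all these bounds are uniform in $\phi$. The upper limit in (3.11) is therefore at most

$$R\,\mathrm E\int\Big|\frac1L\sum_{i=1}^Lg_i(x,y)-g(x,y)\Big|\,dy .$$

This tends to zero as $L\to\infty$, by the mean ergodic theorem. □

COROLLARY 1. *Let $\Psi_n^{\mathrm{ind}}$ be the partitioning estimate computed from $n$ independent copies of $Z_0$. Theorems* 1 *and* 2 *remain true with $\Psi_n^{\mathrm{ind}}$ in place of $G_n$.*

PROOF. The independent sequence satisfies the same assumptions and has the same $G_n$. Glue the two couplings, using $\gamma_n/2$ in Theorem 1. □

REMARKS. 1. Theorem 2 applies to statistics of the whole curve that have no continuity in its values. Let $\Phi_n$ be measurable functionals with $|\Phi_n(\phi)-\Phi_n(\phi')|\le\mu\{\phi\ne\phi'\}$. The Efron–Stein inequality gives $\mathrm{Var}\,\Phi_n(G_n)\le\max_cp_c\to0$. Under the assumptions of Theorem 2, it follows that $\Phi_n(\Psi_n)-\mathrm E\Phi_n(G_n)\to0$ in $L^1$. An example is the smallest integrated loss between the estimate and a member of a countable class of curves. The loss may be any measurable function with values in $[0,1]$, and both loss and class may depend on $n$.

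2. The conditional variance of $\varepsilon_i$ may depend on the entire past.

3. No rate is claimed for the measure of the exceptional set in (1.3) or (1.4), and no approximation in the supremum norm is claimed.

## 5. Optimality of the error and of the mesh condition

THEOREM 4. *Let $a_n\to0$ and $na_n^d\to\infty$.*

(i) *There is an i.i.d. sequence satisfying* (A1)–(A4) *for which* (1.3) *with $\gamma_n=1/50$ fails under every coupling.*

(ii) *If $\sup_nna_n^{d+2}=\infty$, there is a sequence satisfying* (A1)–(A4), *and* (A6) *with $r=1$, for which* (1.3) *with $\gamma_n=(na_n^d)^{1/2}$ fails under every coupling.*

PROOF. (i) Let $X_i$ be uniform on $[0,1]^d$ and let $Y_i$ be an independent fair sign. In a cell contained in the cube, $W=nbS(n)/N(n)$ and $S(n)$ is an integer. The pair $(S(n),N(n)-nb)/\sqrt{nb}$ converges in law to a pair $(\zeta,\zeta')$ of independent standard normal variables. Thus $W-S(n)$ converges in law to $-\zeta\zeta'$, and

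$$\mathrm E\cos(2\pi W)\to\mathrm E\cos(2\pi\zeta\zeta')=(1+4\pi^2)^{-1/2}>2\pi/50 .$$

On the other hand, $\mathrm E\cos(2\pi W^G)\to0$. These laws are the same in all cells contained in the cube, and the total measure of those cells tends to one. Since $\cos(2\pi\cdot)$ is $2\pi$-Lipschitz, (1.3) is impossible.

(ii) Choose increasing $n_j$ such that $n_ja_{n_j}^{d+2}\ge j\,100^j$ and $\sum_{l<j}a_{n_j}/a_{n_l}\to0$. On each cell of side $a_{n_j}$ contained in $[0,1]^d$, let $h_j$ equal $1$ on the half with the larger first coordinate and $-1$ on the other half. Put $h_j=0$ elsewhere.

Let $(s_i^j)_i$, $j\ge1$, be independent stationary symmetric Markov chains on $\{-1,1\}$, the $j$th having switching probability $1/(2jn_j)$. Given these chains, draw the $X_i$ independently with densities

$$1+\sum_j10^{-j}s_i^jh_j\quad\text{on }[0,1]^d .$$

Let $Y_i$ be the first coordinate of $X_i$ plus an independent standard normal variable. The sequence is a factor of a product of mixing systems, so it is ergodic. The law $\mu$ is uniform, $\Psi$ is the first coordinate function, and (A2)–(A4) and (A6) hold with $r=1$.

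Take $n=n_j$. The cells contained in the cube on which $h_1,\dots,h_{j-1}$ are constant have total measure tending to one. With probability tending to one, $s_1^j=\dots=s_n^j$. On this event, in any such cell,

$$|\mathrm E(S(n)\mid s)|\ge n\,\frac{a_nb}4\Big(10^{-j}-\sum_{l>j}10^{-l}\Big)\ge\frac29\sqrt{j\,nb}.$$

Also $\mathrm{Var}(S(n)\mid s)\le Cnb$ and $\mathrm EN(n)=nb$. Hence $\sqrt{nb}\,|\Psi_n-\psi_c|\to\infty$ in probability, uniformly over these cells. But $\sqrt{nb}\,(G_n-\psi_c)$ is standard normal. The left side of (1.3) therefore tends to one along $n_j$. □

## 6. Application to prediction for time series

Let $(Y_i)$ be a real time series and put $X_i=(Y_{i-d},\dots,Y_{i-1})$. If the conditional mean of $Y_i$ given the past depends only on $X_i$, then $\Psi$ is the optimal one-step prediction function for squared loss, and (1.1) estimates it.

COROLLARY 2. *Let $(Y_i)$ be stationary, ergodic and square integrable. Suppose that the conditional law of $Y_0$ given the past has a Lebesgue density and has mean $\Psi(Y_{-d},\dots,Y_{-1})$, with $\Psi$ Lipschitz. Under* (A5), *the conclusions of Theorems* 1 *and* 3 *hold.*

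PROOF. Multiplying successive conditional densities shows that $Z_0=(Y_{-d},\dots,Y_0)$ has a density given $\mathscr F_{-d-1}$. This gives (A2) and (A6) with $r=d+1$, and also $\sigma^2>0$ $\mu$-almost everywhere. Finally, $\mathrm P(X_l=X_0)\le\mathrm P(Y_{l-1}=Y_{-1})=0$ for $l\ge1$. □

The corollary covers stationary ergodic Markov processes of order $d$ with a transition density, a finite variance and a Lipschitz autoregression function, however slowly they converge to equilibrium. It also covers square integrable stationary ergodic solutions of

$$Y_i=\Psi(X_i)+\sigma_ie_i,$$

where $\Psi$ is Lipschitz, $\sigma_i>0$ is any function of the past, and $e_i$ is centred, has a density and is independent of the past. In these models $X_i$ is $\mathscr F_{i-1}$-measurable, so Theorem 2 does not apply. We leave open whether the exact equality (1.4) holds for them.

## Appendix I

PROOF OF PROPOSITION 1. We may assume that the right side of (3.2) is finite. The plan is to write each $O_c$ as a stochastic integral whose total bracket is exactly $t_0^c$, plus a drift of small energy.

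Fix $c$. Call the index $j$ active if $(\Delta_j,\beta_j)\ne(0,0)$, and put

$$I_j=\big(A_{\rho_j},\,A_{\rho_j}+t_j/8\big],\qquad I_j'=\big(A_{\rho_j}+t_j/8,\,A_{\rho_j}+t_j/4\big].$$

We have $|\theta_J-\theta_j|\le t_j/100$. If $j$ is active and $a\in I_j\cup I_j'$, then (3.1) gives

$$0.24\,t_j\le\theta_J-a\le2.01\,t_j .$$

So the intervals $I_j\cup I_j'$ with $j$ active lie in $[0,\theta_J]$. Since $t_j\le t_{j-1}/2$, no point belongs to more than four of them.

The process $\chi_s=I\{A_s\le\theta_J\}$ is predictable. Indeed, it equals $I\{A_s\le\theta(s)\}$, where $\theta(s)=t_0+\sum_j\Delta_jI\{s>\rho_j\}$. To check this when $\theta(s)\ne\theta_J$, take the least $j$ with $\rho_j\ge s$ and $\Delta_j\ne0$. Then $\theta(s)=\theta_{j-1}$ and

$$A_s\le\theta_j-t_j/2<\min(\theta_{j-1},\theta_J),$$

so both indicators equal one.

Define the predictable processes

$$\kappa_j(s)=\frac{8\Delta_j}{t_j}I\{A_s\in I_j\},\qquad\kappa=\sum_j\kappa_j,\qquad\lambda=\sqrt{1-\kappa}.$$

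The bound on overlaps gives $|\kappa|\le0.32$. Moreover,

$$\int_0^\infty\chi\lambda^2\,dA=\theta_J-\sum_j\Delta_j=t_0.\tag{AI.1}$$

Since $1-\lambda=\kappa/(1+\lambda)$,

$$O_c=\int_0^\infty\chi\lambda\,dM+\sum_j(e_j+\beta_j),\qquad e_j=\int_0^\infty\frac{\kappa_j}{1+\lambda}\,dM .$$

Itô's isometry gives $\mathrm Ee_j^2\le8\,\mathrm E\Delta_j^2/t_j$.

The variable $e_j$ is determined once $A$ has passed $I_j$, and $e_j+\beta_j=0$ if $j$ is not active. Hence

$$u_s=\frac1{\lambda_s}\sum_j\frac{8(e_j+\beta_j)}{t_j}I\{A_s\in I_j'\}$$

is predictable, and

$$O_c=\int_0^\infty\chi\lambda\,(dM+u\,dA).\tag{AI.2}$$

Using $\lambda^2\ge0.68$ and the bound on overlaps again, we obtain

$$\frac12\mathrm E\int_0^\infty u^2\,dA\le24\sum_j\frac{\mathrm E(e_j+\beta_j)^2}{t_j}\le400\sum_j\mathrm E\Big(\frac{\Delta_j^2}{t_j^2}+\frac{\beta_j^2}{t_j}\Big).\tag{AI.3}$$

Now restore the index $c$ and put $\mathscr E=\sum_c\int_0^\infty(u^c)^2\,dA^c$. Suppose first that $\mathscr E$ is bounded. Define a probability $\mathrm Q$ by

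$$\frac{d\mathrm Q}{d\mathrm P}=\exp\Big(-\sum_c\int_0^\infty u^c\,dM^c-\frac{\mathscr E}2\Big).$$

Then $\mathrm{Ent}(\mathrm P\mid\mathrm Q)=\mathrm E\mathscr E/2$. By Girsanov's theorem and orthogonality, the processes

$$L_s^c=\int_0^s\chi^c\lambda^c\,(dM^c+u^c\,dA^c)$$

are orthogonal continuous local martingales under $\mathrm Q$. By (AI.1), their final brackets are the constants $t_0^c$. For real numbers $y_c$, the local martingale

$$\exp\Big(i\sum_cy_cL_s^c+\frac12\sum_cy_c^2\langle L^c\rangle_s\Big)$$

is bounded, so its final value has $\mathrm Q$-expectation one. By (AI.2), the law of $O$ under $\mathrm Q$ is therefore $\bigotimes_c\mathcal N(0,t_0^c)$. Relative entropy does not increase under a measurable map, and (3.2) follows from (AI.3).

In general, set all the $u^c$ to zero from the time when $\sum_c\int_0^s(u^c)^2\,dA^c$ reaches a level $K$. The vector defined by (AI.2) with these drifts satisfies the bound (3.2), and it equals $O$ on $\{\mathscr E<K\}$. Let $K\to\infty$ and use the lower semicontinuity of relative entropy. □

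## References

[1] S. Boucheron, G. Lugosi and P. Massart, *Concentration inequalities* (Oxford University Press, Oxford, 2013).

[2] M. D. Cattaneo, R. P. Masini and W. G. Underwood, 'Yurinskii's coupling for martingales', arXiv:2210.00362.

[3] R. Eldan, D. Mikulincer and A. Zhai, 'The CLT in high dimensions: quantitative bounds via martingale embedding', *Ann. Probab.* **48** (2020), 2494–2524.

[4] M. El Machkouri and D. Volný, 'On the central and local limit theorem for martingale difference sequences', *Stoch. Dyn.* **4** (2004), 153–173.

[5] R. Fefferman, C. Kenig and J. Pipher, 'The theory of weights and the Dirichlet problem for elliptic equations', *Ann. of Math.* **134** (1991), 65–124.

[6] O. Gurel-Gurevich, Y. Peres and O. Zeitouni, 'Localization for controlled random walks and martingales', arXiv:1309.4512.

[7] L. Györfi, W. Härdle, P. Sarda and P. Vieu, *Nonparametric curve estimation from time series*, Lecture Notes in Statistics 60 (Springer, New York, 1989).

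[8] L. Györfi, G. Morvai and S. Yakowitz, 'Limits to consistent on-line forecasting for ergodic time series', *IEEE Trans. Inform. Theory* **44** (1998), 886–892.

[9] P. Hall and C. C. Heyde, *Martingale limit theory and its application* (Academic Press, New York, 1980).

[10] R. L. Jones, I. V. Ostrovskii and J. M. Rosenblatt, 'Square functions in ergodic theory', *Ergodic Theory Dynam. Systems* **16** (1996), 267–305.

[11] N. Laïb, 'Uniform consistency of the partitioning estimate under ergodic conditions', *J. Austral. Math. Soc. (Series A)* **67** (1999), 1–14.

[12] N. Laïb and D. Louani, 'Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties', *J. Multivariate Anal.* **101** (2010), 2266–2281.

[13] K. Marton, 'A simple proof of the blowing-up lemma', *IEEE Trans. Inform. Theory* **32** (1986), 445–446.

[14] M. H. Neumann and J.-P. Kreiss, 'Regression-type inference in nonparametric autoregression', *Ann. Statist.* **26** (1998), 1570–1613.

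[15] S. Popov and A. Teixeira, 'Soft local times and decoupling of random interlacements', *J. Eur. Math. Soc.* **17** (2015), 2545–2593.

[16] Yu. V. Prokhorov, 'A local theorem for densities', *Dokl. Akad. Nauk SSSR* **83** (1952), 797–800.

[17] A. C. Rosa and M. E. Nogueira, 'Nonparametric estimation of a regression function using the gamma kernel method in ergodic processes', arXiv:1605.07520.
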